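\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem}
\usepackage[table]{xcolor}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\Vin}{V^{\mathrm{in}}}
\newcommand{\Vdi}{V^{\mathrm{dist}}}
\newcommand{\Vqu}{V^{\mathrm{qu}}}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Quantum Online Learning Has Exactly Twice\\ the Standard Asymptotic Regret}
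\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mohan and Tewari \cite{MT} introduced online learning from quantum examples, along with a classical model in which the adversary provides a distribution. They bounded the agnostic regret in both models from below by the regret of standard online learning. We show that this lower bound can be raised by a factor of two, and no further. For \emph{every} binary or multiclass class of at least two hypotheses on a finite domain, the minimax regret in either model is asymptotically \emph{exactly twice} the standard minimax regret. The same holds for every nontrivial boolean class of finite Littlestone dimension on a countable domain. In particular, measuring each example on arrival is optimal even in the leading constant. Our adversary never sees a measurement outcome. It feeds the learner's predictions into an unstable linear system, and a Fisher information bound limits how well any quantum learner can track that system.
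\end{abstract}

\section{Introduction}\label{sec:intro}

Arunachalam and de Wolf \cite{AdW} proved that quantum examples change the sample complexity of batch binary classification by at most a constant factor. Mohan and Tewari \cite{MT} carried this comparison over to online learning. In their models an adaptive adversary picks a distribution $D_t$ in each round. The learner receives either one sample from $D_t$ or one quantum example for $D_t$, and all losses are measured under $D_t$. Their agnostic bounds come from two reductions to the standard model, in which the adversary picks a single labeled input:
\begin{enumerate}[noitemsep]
\item The adversary can play point masses. So the regret is at least the standard regret.
\item The learner can measure and run a standard algorithm. So the regret is at most the standard regret plus a uniform bound on the sampling error.
\end{enumerate}
For boolean classes the sampling error has the same order as the standard regret. The two reductions therefore determine the order of growth, but they do not say whether the new models are any harder than the old one.

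There are reasons to expect that they are not. Against an oblivious adversary the sampling error costs nothing. The obvious way for an adaptive adversary to exploit it is to favor the hypotheses that were unlucky on the samples. A quantum adversary, however, sees no samples. The learner can keep its measurement outcomes private, or postpone its measurements and perform them jointly.

We show that the sampling error must nevertheless be paid in full. Write $\Vin_T$, $\Vdi_T$ and $\Vqu_T$ for the minimax expected regret over $T$ rounds in the standard (input) model, the distribution model and the quantum model. We prove that
\begin{equation}\label{eq:main}
\lim_{T\to\infty}\frac{\Vqu_T(\cH)}{\Vin_T(\cH)}
=\lim_{T\to\infty}\frac{\Vdi_T(\cH)}{\Vin_T(\cH)}=2 .
\end{equation}
The limit does not depend on the class, its dimension or the number of labels. Equivalently, reaching a small average regret takes four times as many rounds as in the standard model.

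\subsection{Our Contributions}

Table \ref{table:results} compares our results with the previous bounds. We prove:
\begin{itemize}[noitemsep]
\item a lower bound of $(2-o(1))\Vin_T(\cH)$ against all quantum learners, including those with unlimited quantum memory (Theorem \ref{thm:lower}, our main result);
\item a matching upper bound in the classical distribution model (Theorem \ref{thm:dist}), which gives \eqref{eq:main} whenever the domain and label set are finite and $|\cH|\ge2$;
\item an extension to infinite boolean classes, with an upper bound whose error term is uniform over classes (Theorem \ref{thm:boolean}).
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
& Lower bound \cite{MT} & Upper bound \cite{MT} & \cellcolor{gray!10} This paper\\ \hline
Boolean & $1$ & $O(1)$ & \cellcolor{gray!10} $2+o(1)$ \footnotesize(Thm.~\ref{thm:boolean})\\ \hline
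Multiclass, $k$ labels & $1$ & $O(\sqrt{\log(Tk)})$ & \cellcolor{gray!10} $2+o(1)$ \footnotesize(Cor.~\ref{cor:main})\\ \hline
\end{tabular}
\caption{Bounds on each of the ratios $\Vqu_T/\Vin_T$ and $\Vdi_T/\Vin_T$.}
\label{table:results}
\end{table}

\paragraph{Notes on Table \ref{table:results}}
\begin{itemize}[noitemsep]
\item Our limits are taken with the class fixed. The multiclass entry is for finite domains, as used for quantum examples in \cite{MT}. Its $o(1)$ term depends on the class, so it does not address the regime in which $k$ grows with $T$.
\item For the two constant boolean functions, the standard regret is asymptotic to $\sqrt{T/(2\pi)}$ \cite{Cover}. The quantum regret is therefore asymptotic to $\sqrt{2T/\pi}$.
\item For $N$ binary experts, with $T\to\infty$ and then $N\to\infty$, the standard regret $\sqrt{(T/2)\ln N}$ \cite{CB97} becomes $\sqrt{2T\ln N}$.
\end{itemize}

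\subsection{Related Works}

\paragraph{Standard Online Learning.}
The agnostic regret of a boolean class of Littlestone dimension $d$ is $\Theta(\sqrt{dT})$ for $T\ge d$ \cite{BPS,Alon}. For multiclass learning the same lower bound appears in \cite{Daniely}. The matching upper bound was recently proved by Ashkezari and Ben-David \cite{AB}, improving on \cite{Hanneke}. Describing the leading constant of a prediction game by a diffusion limit is an established approach; see \cite{DK}. Our treatment of the standard model uses minimax duality \cite{AABR} and a smoothing argument of the kind used for central limit theorems under controlled variance \cite{Krylov}.

\paragraph{Learning from Samples of the Loss.}
The closest work is \cite{MT}, whose classical model is an adaptive version of that of Dawid and Tewari \cite{DT}. Our upper bounds refine the decomposition in \cite[Theorem 4.10]{MT}. Prediction from noisy feedback has also been studied, for example in \cite{WM,RM}. We know of no earlier result that separates either model of \cite{MT} from the standard model in the leading constant.

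\paragraph{Feedback and Estimation.}
The mechanism behind our lower bound comes from control and communication. Stabilizing an unstable linear system across a Gaussian channel requires a signal-to-noise ratio of at least twice the growth rate \cite{BMF}. This fact is closely tied to Schalkwijk--Kailath feedback coding \cite{SK,Elia}. Our adversary also resembles the informed trader of Kyle \cite{Kyle}, who trades in proportion to the market's pricing error. To handle quantum learners we use the van Trees inequality \cite{GL} with quantum Fisher information \cite{BC,GM}. Yuan and Shi \cite{YS} use a van Trees argument to bound regret in a different problem, online quantum control. Our contribution is to turn these ideas into an adversary that is asymptotically optimal for every class.

\subsection{Organization}

Section \ref{sec:prelim} defines the three models and a constant $c(\cH)$. Section \ref{sec:classical} shows that $c(\cH)$ is the leading constant of the standard regret, and proves the upper bound. Section \ref{sec:quantum} proves the quantum lower bound, extends the result to infinite boolean classes, and discusses consequences. Section \ref{sec:conclusion} lists open questions.

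\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Except in Section \ref{sec:infinite}, the sets $\cX$ and $\cY$ are finite and $\cH\subseteq\cY^\cX$ has at least two elements. For $G\subseteq\cH$, let $G(x)=\{h(x):h\in G\}$. For $z=(x,y)$, define $g(z)\in\{0,1\}^\cH$ by $g_h(z)=\ind[h(x)=y]$. The \emph{accuracy} of $f:\cX\to\cY$ under a distribution $D$ is $D(f)=\Prob_{(x,y)\sim D}[f(x)=y]$. We write $\one$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm.

Let $F$ be a convex $1$-Lipschitz function on a $p$-dimensional Euclidean space. Its \emph{$\delta$-smoothing} is $F_\delta(r)=\E F(r+\delta Z)$, where $Z$ is a standard Gaussian vector. The function $F_\delta$ is convex, $1$-Lipschitz and smooth, and $F\le F_\delta\le F+\delta\sqrt p$. Its second and third derivatives are bounded in terms of $\delta$ and $p$ alone, as one sees by differentiating the Gaussian density.

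\subsection{Online Learning Frameworks}

We use the agnostic models of \cite{MT}. Round $t$ has three steps.
\begin{enumerate}[noitemsep]
\item The learner picks a function $h_t:\cX\to\cY$, possibly at random.
\item The adversary, knowing $h_1,\dots,h_{t-1}$ but not $h_t$, picks a distribution $D_t$ on $\cX\times\cY$.
\item The learner receives one example for $D_t$.
\end{enumerate}
In the \emph{distribution model} the example is a sample $z_t\sim D_t$, which the adversary also sees. The \emph{input model} is the special case in which every $D_t$ is a point mass; this is standard online learning. In the \emph{quantum model} the example is the state $\sum_{x,y}\sqrt{D_t(x,y)}\ket{x,y}$. A quantum learner starts from an arbitrary memory state, adds each example to its memory, and obtains $h_t$ by an arbitrary measurement of that memory. The quantum adversary observes only the hypotheses \cite[Definition 5.2]{MT}.

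The \emph{regret vector} $R\in\R^\cH$ has coordinates
\[
R_h=\sum_{t=1}^T\bigl(D_t(h)-D_t(h_t)\bigr),
\]
and the regret is $\max_hR_h$. The minimax regret is the infimum over learners of the supremum over adversaries of $\E\max_hR_h$. We allow the adversary private randomness. This does not change the value, because against a given learner that randomness can be fixed. The two reductions of \cite{MT} give
\begin{equation}\label{eq:order}
\Vin_T(\cH)\le\Vqu_T(\cH)\le\Vdi_T(\cH).
\end{equation}

\subsection{Potentials and the Constant $c(\cH)$}

\begin{definition}[Potential]
Let $\emptyset\ne G\subseteq\cH$. A function $W:\R^\cH\to\R$ is a \emph{$G$-potential} if it is convex, is nondecreasing in each coordinate, depends only on the coordinates in $G$, and satisfies $W(r+a\one)=W(r)+a$ for all $a\in\R$.
\end{definition}

A potential is $1$-Lipschitz in the supremum norm. Translations, maxima, averages and the rescalings $r\mapsto W(br)/b$ with $b>0$ all preserve $G$-potentials. The Hessian $Q$ of a smooth $G$-potential is positive semidefinite, and $Qv=0$ whenever $v$ is constant on $G$.

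\begin{definition}[The constant $c(\cH)$]
Let $\xi_{G,x}$ be the centered Gaussian vector with the same covariance as $g(x,y)$ for $y$ uniform on $G(x)$. Define
\begin{equation}\label{eq:recursion}
W_0^G(r)=\max_{h\in G}r_h,\qquad
W_{j+1}^G(r)=\max_{\emptyset\ne G'\subseteq G}\ \max_{x\in\cX}\ \E\,W_j^{G'}(r+\xi_{G',x}),
\end{equation}
and let $c(\cH)=\sup_{L\ge1}W_L^\cH(0)/\sqrt L$.
\end{definition}

The set $G$ represents the hypotheses that can still become the best one. Each $W_j^G$ is a $G$-potential, and $W_j^{G'}\le W_j^G$ for $G'\subseteq G$. Induction and Jensen's inequality give $W_j^G(r)\le(\|r\|^2+j|\cH|)^{1/2}$, so $c(\cH)<\infty$. Taking $L=1$ and two hypotheses that disagree at some $x$ gives $c(\cH)\ge1/\sqrt{2\pi}$.

Both of our lower bounds simulate one step of \eqref{eq:recursion} by a block of rounds.

\begin{lemma}[From one block to many]\label{lem:blocks}
Fix a model with minimax regret $V_T$, and fix $\kappa>0$. Suppose that for every $\epsilon>0$ there is an $m_0$ with the following property. For all $m\ge m_0$, all $G$ and $x$, and every $G$-potential $W$, some $m$-round adversary ensures against every learner that
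\begin{equation}\label{eq:block}
\E\,W\!\left(\frac{R}{\kappa\sqrt m}\right)\ge\E\,W(\xi_{G,x})-\epsilon .
\end{equation}
Then $\liminf_{T\to\infty}V_T/\sqrt T\ge\kappa\,c(\cH)$.
\end{lemma}

\begin{proof}
Fix $L$ and $\epsilon$, and play $L$ blocks of length $m=\lfloor T/L\rfloor$. The adversary maintains a set $G$, initially $\cH$. Suppose that $j+1$ blocks remain, and let $r$ be the regret vector so far divided by $\kappa\sqrt m$. The adversary picks $(G',x)$ attaining the maximum in \eqref{eq:recursion}. It plays the strategy from \eqref{eq:block} for the $G'$-potential $W_j^{G'}(r+\cdot)$, using fresh randomness, and replaces $G$ by $G'$.

Conditioned on the past, the learner is again a learner, with a different initial memory state. So the conditional expectation of $W_j^{G'}$ at the end of the block is at least $W_{j+1}^G(r)-\epsilon$. Fewer than $L$ rounds remain after the last block. Hence $V_T\ge\kappa\sqrt m\,(W_L^\cH(0)-L\epsilon)-L$. Divide by $\sqrt T$, let $T\to\infty$ and then $\epsilon\to0$, and take the supremum over $L$.
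\end{proof}

\section{Classical Online Learning}\label{sec:classical}

In the upper bounds of this section we split the rounds into $L=\lfloor T^{1/8}\rfloor$ blocks of equal length $m$. The leftover rounds affect the regret by less than $L=o(\sqrt T)$. We discard them and assume that $T=Lm$ with $L\sim T^{1/8}$. Implied constants may depend on $\cX$, $\cY$ and $\cH$.

Given $z_1,\dots,z_T$, let $n_l(x,y)$ count the occurrences of $(x,y)$ in block $l$. Define
\[
\OPT=\sum_{l=1}^L\sum_x\max_yn_l(x,y),\qquad
\Lambda_l(h)=\sum_x\Bigl(\max_yn_l(x,y)-n_l(x,h(x))\Bigr).
\]
Thus $\OPT$ is the number of correct predictions obtained by using the best function in $\cY^\cX$ on each block. The \emph{deficit} of $h$ is
\[
\Lambda(h)=\sum_l\Lambda_l(h)=\OPT-\sum_tg_h(z_t)\ge0 .
\]
The next lemma bounds the sampling error after a small penalty for the deficit. The penalty lets us discard a hypothesis once it has predicted an unpopular label.

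\begin{lemma}[Penalized sampling error]\label{lem:martingale}
Let $z_1,\dots,z_T$ be adapted to a filtration $(\cF_t)$. For either fixed choice of sign, let
\begin{equation}\label{eq:M}
M=\pm\sum_{t=1}^T\bigl(g(z_t)-\E[g(z_t)\mid\cF_{t-1}]\bigr).
\end{equation}
Then $\E\max_h\bigl(M_h-\Lambda(h)/L\bigr)\le(c(\cH)+o(1))\sqrt T$, uniformly over the process.
\end{lemma}

\begin{proof}
Put $G_0=\cH$ and $G_l=\{h\in G_{l-1}:\Lambda_l(h)\le m/L\}$. If this set is empty, let $G_l$ instead consist of the first element of $G_{l-1}$ in a fixed order. Let $r_l$ be the sum in \eqref{eq:M} over the first $l$ blocks, divided by $\sqrt T$. Fix $\delta>0$, and let $U_j^G$ be the $\delta$-smoothing of $r\mapsto W_j^G(\sqrt L\,r)/\sqrt L$. Implied constants in this proof may also depend on $\delta$.

Condition on $\cF_{(l-1)m}$. Write $G=G_{l-1}$, $r=r_{l-1}$ and $j=L-l$, and set
\[
Q=\nabla^2U_j^G(r),\qquad \sigma=\max_x\E[\xi_{G,x}^\top Q\,\xi_{G,x}]\ge0 .
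\]
Smoothing \eqref{eq:recursion} gives $U_{j+1}^G(r)\ge\E\,U_j^G(r+\xi_{G,x}/\sqrt L)$ for every $x$. By Taylor's theorem,
\begin{equation}\label{eq:super}
U_{j+1}^G(r)\ge U_j^G(r)+\frac{\sigma}{2L}-O(L^{-3/2}).
\end{equation}
The increment $r_l-r$ has mean zero, and $\E\|r_l-r\|^3=O(L^{-3/2})$ by Azuma's inequality. Martingale differences are orthogonal, and $Q$ is positive semidefinite. A second Taylor expansion therefore gives
\begin{equation}\label{eq:taylor}
\E\,U_j^G(r_l)\le U_j^G(r)+\frac{\E S}{2T}+O(L^{-3/2}),\qquad
S=\sum_{x,y}n_l(x,y)\,g(x,y)^\top Q\,g(x,y).
\end{equation}

We now bound $S$. Terms with $y\notin G(x)$ vanish, since then $g(x,y)$ is zero on $G$. The mean of $g(x,y)$ over $y\in G(x)$ is constant on $G$, so
\[
\frac1{|G(x)|}\sum_{y\in G(x)}g(x,y)^\top Q\,g(x,y)=\E[\xi_{G,x}^\top Q\,\xi_{G,x}]\le\sigma .
\]
Suppose that $\Lambda_l(h)\le m/L$ for all $h\in G$. Then for each $x$ the counts $n_l(x,y)$ with $y\in G(x)$ differ by at most $m/L$. Each is therefore at most $\sum_{y'}n_l(x,y')/|G(x)|+m/L$, and $S\le m\sigma+O(m/L)$. In the remaining case, either $G_l\ne G$, or $|G|=1$ and $Q=0$. Since $S=O(m)$ always, in all cases
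\[
S\le m\sigma+O(m/L)+O(m)\,\ind[G_l\ne G].
\]
Combining this with \eqref{eq:super}, \eqref{eq:taylor} and $U_j^{G_l}\le U_j^G$, we obtain
\[
\E\,U_j^{G_l}(r_l)\le U_{j+1}^G(r)+O(L^{-3/2})+O(1/L)\,\Prob[G_l\ne G].
\]
Remove the conditioning and sum over $l$. The set $G_l$ changes fewer than $|\cH|$ times, so
\begin{equation}\label{eq:alive}
\frac1{\sqrt T}\,\E\max_{h\in G_L}M_h\le U_L^\cH(0)+O(L^{-1/2})\le c(\cH)+\delta\sqrt{|\cH|}+O(L^{-1/2}).
\end{equation}

Finally, every $h\notin G_L$ has $\Lambda(h)/L>b:=T/L^3$. Hence
\[
\max_h\bigl(M_h-\Lambda(h)/L\bigr)\le\max_{h\in G_L}M_h+(2\|M\|-b)_+\le\max_{h\in G_L}M_h+\|M\|^2/b .
\]
The last term has mean at most $|\cH|L^3=o(\sqrt T)$. As $\delta$ was arbitrary, \eqref{eq:alive} proves the lemma.
\end{proof}

\subsection{Adversary provides an input}

\begin{theorem}[Leading constant of the standard regret]\label{thm:input}
$\Vin_T(\cH)=(c(\cH)+o(1))\sqrt T$.
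\end{theorem}

\begin{proof}
For the lower bound we check \eqref{eq:block} with $\kappa=1$. The adversary repeats $x$ with independent labels uniform on $G(x)$. Let $q=|G(x)|$. Since $\E g(z_t)$ equals $1/q$ on $G$,
\[
W\!\left(\frac R{\sqrt m}\right)=W\!\left(\frac1{\sqrt m}\sum_t\bigl(g(z_t)-\E g(z_t)\bigr)\right)+\frac1{\sqrt m}\sum_t\Bigl(\frac1q-\ind[h_t(x)=y_t]\Bigr).
\]
The last sum has nonnegative mean. The argument of $W$ on the right converges in law to $\xi_{G,x}$ and has bounded second moments. It therefore converges in Wasserstein distance, that is, uniformly over $1$-Lipschitz test functions. Lemma \ref{lem:blocks} now applies.

For the upper bound, the game is finite. By the minimax theorem, some randomized adversary forces expected regret at least $\Vin_T$ on every learner. Against it, consider the deterministic learner that picks $h_t$ to maximize $\bar D_t(h_t)$, where $\bar D_t$ is the conditional law of $z_t$ given $z_1,\dots,z_{t-1}$. Let $A=\sum_t\bar D_t(h_t)$. The expected regret is $\E\max_h(\sum_tg_h(z_t)-A)$. With the plus sign in \eqref{eq:M} and the natural filtration,
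\begin{equation}\label{eq:bayes}
\sum_tg_h(z_t)-A\le M_h,\qquad\text{and}\qquad\sum_tg_h(z_t)-A=\OPT-A-\Lambda(h).
\end{equation}
We have $\bar D_t(f)\le\bar D_t(h_t)$ for every $f\in\cY^\cX$. Azuma's inequality and a union bound over $f$ in each block thus give $\E[\OPT-A]\le O(L\sqrt m)$. Average the two relations in \eqref{eq:bayes} with weights $1-1/L$ and $1/L$, and use $\Lambda\ge0$:
\[
\Vin_T\le\Bigl(1-\frac1L\Bigr)\E\max_h\bigl(M_h-\Lambda(h)/L\bigr)+O(\sqrt m).
\]
Lemma \ref{lem:martingale} completes the proof.
\end{proof}

\subsection{Adversary provides a distribution}

\begin{theorem}[Upper bound on the regret in the distribution model]\label{thm:dist}
$\Vdi_T(\cH)\le(2c(\cH)+o(1))\sqrt T$.
\end{theorem}

\begin{proof}
For a distribution $P$ on $\cY^\cX$ and $z=(x,y)$, write $P(z)=\Prob_{f\sim P}[f(x)=y]$. Let $P_t$ be the law of the $t$-th hypothesis of an optimal input-model learner on the fixed sequence $z_1,\dots,z_{t-1}$. Let $P'_t$ be the exponential weights distribution on $\cY^\cX$, restarted in each block. Its regret in a block is at most $\sqrt{(m/2)\ln|\cY^\cX|}$ \cite[Theorem 2.2]{CBL}. For every sequence and every $h\in\cH$,
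\[
\sum_t\bigl(g_h(z_t)-P_t(z_t)\bigr)\le\Vin_T,\qquad
\sum_t\bigl(g_h(z_t)-P'_t(z_t)\bigr)\le O(L\sqrt m)-\Lambda(h).
\]
Our learner draws $h_t$ from $\bar P_t=(1-1/L)P_t+P'_t/L$, using fresh randomness in each round.

Let $\cF_t$ contain the adversary's private randomness and all play through round $t$. Then $D_t$ and $\bar P_t$ are $\cF_{t-1}$-measurable, so $\E D_t(h_t)=\E\bar P_t(z_t)$. With the minus sign in \eqref{eq:M} we have $\sum_tD_t(h)=M_h+\sum_tg_h(z_t)$. The expected regret therefore equals
\begin{equation}\label{eq:decomp}
\E\max_h\Bigl(M_h+\sum_t\bigl(g_h(z_t)-\bar P_t(z_t)\bigr)\Bigr).
\end{equation}
This is at most $\Vin_T+O(\sqrt m)+\E\max_h(M_h-\Lambda(h)/L)$. Apply Theorem \ref{thm:input} and Lemma \ref{lem:martingale}.
\end{proof}

\section{Quantum Online Learning}\label{sec:quantum}

\begin{theorem}[Lower bound on the regret of quantum online learning]\label{thm:lower}
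$\Vqu_T(\cH)\ge(2c(\cH)-o(1))\sqrt T$.
\end{theorem}

Together with \eqref{eq:order} and Theorems \ref{thm:input} and \ref{thm:dist}, this determines all three constants.

\begin{corollary}[Exact factor of two]\label{cor:main}
Let $\cX$ and $\cY$ be finite, and let $\cH\subseteq\cY^\cX$ with $|\cH|\ge2$. Then, as $T\to\infty$,
\[
\Vqu_T(\cH)\sim\Vdi_T(\cH)\sim2\,\Vin_T(\cH)\sim2\,c(\cH)\sqrt T .
\]
\end{corollary}

We first describe the idea informally, for a single instance with labels $\pm1$. Let $\mu_t$ be the mean label in round $t$, and let $s_t$ be the sum of the earlier means. Over a short interval a smooth potential is nearly quadratic. The adversary then earns $\frac12s^2-\sum_tu_t\mu_t$, where $s$ is the final sum and $u_t$ is a rescaling of the learner's prediction. Random point masses earn $1/2$ per round.

Suppose instead that the adversary plays $\mu_t=\lambda(s_t-u_t)$ for a small $\lambda$, after secretly perturbing $s_0$. Whatever the learner predicts, the effect of the perturbation grows like $(1+\lambda)^t$. Old examples therefore say little about the current $\mu_t$: together they carry Fisher information about $1/(2\lambda)$. This forces $\E\mu_t^2\gtrsim2\lambda$, so the adversary earns $\E(s_t-u_t)\mu_t=\E\mu_t^2/\lambda\gtrsim2$ per round. That is the yield of a random walk with four times the variance.

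The actual adversary must choose $\mu_t$ before it sees $u_t$, so it uses a moving average of the earlier values of $\lambda(s_t-u_t)$. We now give the proof.

\subsection{The Drift Game}

Fix $q\ge2$ and let $\cE=\{w\in\R^q:\sum_yw(y)=0\}$. For $w\in\cE$ with $\|w\|<1/\sqrt q$, define
\[
p_w(y)=\frac1q+\frac{w(y)}{\sqrt q},\qquad\ket{\psi(w)}=\sum_{y=1}^q\sqrt{p_w(y)}\ket y .
\]
In round $t=0,1,\dots$ of the \emph{drift game}, a quantum learner announces a vector $a_t$ from a finite subset of $\cE$. The adversary picks $w_t\in\cE$ as a function of its private randomness and $a_0,\dots,a_{t-1}$. The learner then receives $\ket{\psi(w_t)}$.

A \emph{seed} is a random variable $\theta\in[-1,1]$ with density $\cos^2(\pi\theta/2)$, independent of the learner's initial state. We need a van Trees inequality that allows both feedback and quantum memory.

\begin{lemma}[Van Trees inequality for the drift game]\label{lem:vantrees}
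Let $\theta$ be a seed and let $0<\eta<1$. Suppose that each $w_t$ is a function of $(\theta,a_0,\dots,a_{t-1})$ that is $j_t$-Lipschitz in $\theta$, and that $\|w_t\|\le\eta/\sqrt q$. Then for every learner and every real function $f(\theta,a_0,\dots,a_{t-1})$ that is Lipschitz in $\theta$,
\[
\bigl(\E\,\partial_\theta f\bigr)^2\le\E[f^2]\,\Bigl(\pi^2+\frac1{1-\eta}\sum_{i<t}j_i^2\Bigr).
\]
\end{lemma}

\begin{proof}
By enlarging the learner's memory, we may assume that its initial state $\ket\phi$ is pure and that each measurement has one operator per outcome. After announcements $\va=(a_0,\dots,a_{t-1})$, call these operators $A_{\va,a}$, so that $\sum_aA_{\va,a}^\dagger A_{\va,a}=I$. Write $\psi_\va(\theta)=\ket{\psi(w_t(\theta,\va))}$ and define
\[
v_\emptyset(\theta)=\cos(\pi\theta/2)\ket\phi,\qquad
v_{\va,a}(\theta)=\bigl(A_{\va,a}v_\va(\theta)\bigr)\otimes\psi_\va(\theta).
\]
Then $\|v_\va(\theta)\|^2$ is the joint density of $(\theta,\va)$. Each $v_\va$ is Lipschitz and vanishes at $\theta=\pm1$. Dots denote derivatives in $\theta$, which exist almost everywhere. Set
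\[
I_t=4\sum_{\va\text{ of length }t}\int_{-1}^1\|\dot v_\va\|^2\,d\theta,\qquad\text{so that }I_0=\pi^2 .
\]
As $\psi_\va$ is a real unit vector, it is orthogonal to $\dot\psi_\va$. The two terms in the product rule for $\dot v_{\va,a}$ are therefore orthogonal, and
\[
\sum_a\|\dot v_{\va,a}\|^2=\|\dot v_\va\|^2+\|v_\va\|^2\|\dot\psi_\va\|^2,\qquad
4\|\dot\psi_\va\|^2=\sum_y\frac{\dot w_t(y)^2}{1+\sqrt q\,w_t(y)}\le\frac{j_t^2}{1-\eta}.
\]
Thus $I_{t+1}\le I_t+j_t^2/(1-\eta)$. Integration by parts and the Cauchy--Schwarz inequality give
\[
|\E\dot f|=\Bigl|\sum_\va\int_{-1}^1f\cdot2\operatorname{Re}\langle v_\va,\dot v_\va\rangle\,d\theta\Bigr|\le\sqrt{\E[f^2]\,I_t}.\qedhere
\]
\end{proof}

\subsection{Quadratic Payoffs}

The next lemma is the main step. We denote the announcements in it by $u_t$, because they will be rescaled predictions. Superscripts denote coordinates in a given orthonormal basis of $\cE$.

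\begin{lemma}[The adversary earns $2$ per round]\label{lem:quadratic}
Fix an orthonormal basis of $\cE$. For all large $n$ there is an $n$-round adversary with $|w_t^i|\le2(\ln n)^4/\sqrt n$ for all $t$ and $i$, and with the following property. Against every learner whose announcements satisfy $\|u_t\|\le n^{3/4}$, and for every coordinate $i$,
\[
\E\Bigl[\frac12\Bigl(\sum_{t<n}w_t^i\Bigr)^2-\sum_{t<n}u_t^iw_t^i\Bigr]\ge(2-o(1))\,n .
\]
The $o(1)$ term depends only on $n$ and $q$.
\end{lemma}

\begin{proof}
Let $\rho=(\ln n)^2$, and set
\[
\lambda=\frac\rho n,\qquad\gamma=\frac{\rho^2}n,\qquad\beta=\lambda(\gamma+\lambda),\qquad b=\frac\rho{\sqrt n},\qquad B=\frac{2\rho^2}{\sqrt n}.
\]
The adversary treats each coordinate separately, with its own independent seed. We describe one coordinate and drop the superscript. From the seed $\theta$, the adversary computes
\begin{equation}\label{eq:system}
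(s_0,\mu_0)=(\theta,\lambda\theta),\qquad s_{t+1}=s_t+\mu_t,\qquad\mu_{t+1}=(1-\gamma)\mu_t+\beta(s_t-u_t).
\end{equation}
Let $\tau$ be the first $t<n$ with $|\mu_t|>B$, or $\tau=n$ if there is none. The adversary plays $w_t=\mu_t$ for $t<\tau$, and $w_t=0$ afterwards. This is a legal strategy, since $w_t$ depends only on $\theta,u_0,\dots,u_{t-1}$.

\medskip\noindent\emph{Step 1: a pathwise bound on the payoff.}
Let $\Pi$ be the payoff inside the expectation. For $t\le\tau$ we have $\sum_{t'<t}w_{t'}=s_t-\theta$. Expanding the square gives
\[
\Pi\ge\sum_{t<\tau}(s_t-\theta-u_t)\mu_t\ge\sum_{t<\tau}(s_t-u_t)\mu_t-nB .
\]
By \eqref{eq:system},
\[
\beta(s_t-u_t)\mu_t=\gamma\mu_t^2+\tfrac12(\mu_{t+1}^2-\mu_t^2)-\tfrac12(\mu_{t+1}-\mu_t)^2 .
\]
For $t<\tau$ and large $n$, we have $|s_t-u_t|\le1+nB+n^{3/4}\le2n^{3/4}$. Hence
\[
|\mu_{t+1}-\mu_t|\le\gamma B+2\beta n^{3/4}\le3\beta n^{3/4}.
\]
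Sum over $t<\tau$ and divide by $\beta$. The error terms are $nB$, $\mu_0^2/(2\beta)\le1$, and $\frac92\beta n^{5/2}=O(\rho^3\sqrt n)$. All three are $o(n)$. Therefore
\begin{equation}\label{eq:energy}
\Pi\ge\frac\gamma\beta\,Y-o(n),\qquad\text{where}\quad Y=\sum_{t<\tau}\mu_t^2+\frac{\mu_\tau^2}{2\gamma}.
\end{equation}

\medskip\noindent\emph{Step 2: replacing the stopping rule by clipping.}
Condition on the seeds of the other coordinates. Those coordinates of the drift are then functions of the earlier announcements alone. Consider a second experiment with the same learner and the same rules for the other coordinates. In our coordinate it runs \eqref{eq:system} for all $n$ rounds, and plays $\mu_t$ clipped to $[-B,B]$.

For any given seed and announcements, the two experiments supply the same examples in all rounds $t<\tau$. The variable $Y$ is determined by the seed and the announcements before round $\tau$. It thus has the same law in both experiments, and we bound its mean in the second. If $\tau<n$, then $\mu_\tau^2/(2\gamma)\ge B^2/(2\gamma)\ge nb^2$. So on every path
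\begin{equation}\label{eq:Y}
Y\ge\sum_{t<n}\min\{\mu_t^2,b^2\}.
\end{equation}

\medskip\noindent\emph{Step 3: the learner cannot keep $\mu_t$ small.}
The choice of $\beta$ makes $(1,\lambda)$ an eigenvector of the linear part of \eqref{eq:system}, with eigenvalue $1+\lambda$. For fixed announcements, $\mu_t$ is therefore affine in $\theta$ with slope $j_t=\lambda(1+\lambda)^t$. These slopes satisfy
\[
\sum_{t'<t}j_{t'}^2\le\frac{j_t^2}{(1+\lambda)^2-1}\le\frac{j_t^2}{2\lambda}.
\]
In the second experiment the drift vector is $j_t$-Lipschitz in $\theta$ and has norm at most $\sqrt qB$. Apply Lemma \ref{lem:vantrees} with $\eta=qB=o(1)$, taking $f$ to be $\mu_t$ clipped to $[-b,b]$. Writing $\nu_t=\E\min\{\mu_t^2,b^2\}$, we get
\begin{equation}\label{eq:nu}
\Prob[|\mu_t|<b]^2\le\nu_t\Bigl(\frac{\pi^2}{j_t^2}+\frac1{2\lambda(1-\eta)}\Bigr).
\end{equation}
Let $t\ge n/\ln n$. Then $\lambda t\ge\ln n$, so $j_t\ge\lambda n^{1-\lambda}\ge1$ for large $n$. The factor in parentheses in \eqref{eq:nu} is thus $(1+o(1))/(2\lambda)$. If $\nu_t\le2\lambda$, Markov's inequality gives $\Prob[|\mu_t|\ge b]\le2\lambda/b^2=2/\rho$, and \eqref{eq:nu} yields $\nu_t\ge(2-o(1))\lambda$. The same bound holds trivially if $\nu_t>2\lambda$.

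Summing over these $t$ in \eqref{eq:Y} gives $\E Y\ge(2-o(1))\lambda n$. Since $\lambda\gamma/\beta=\rho/(\rho+1)\to1$, the lemma follows from \eqref{eq:energy}.
\end{proof}

\subsection{Convex Payoffs and the Lower Bound}

Let $Z$ be a standard Gaussian vector in $\cE$.

\begin{lemma}[Simulating a Gaussian of twice the size]\label{lem:convex}
For every $q\ge2$ and $\epsilon>0$ there is an $m_0$ with the following property. Let $m\ge m_0$ and let $\Phi:\cE\to\R$ be convex and $1$-Lipschitz. Then some $m$-round adversary with $\|w_t\|\le m^{-2/5}$ ensures, against every learner with $\|a_t\|\le1$, that
\[
\E\Bigl[\Phi\Bigl(\frac1{\sqrt m}\sum_tw_t\Bigr)-\frac1{\sqrt m}\sum_t\langle a_t,w_t\rangle\Bigr]\ge\E\,\Phi(2Z)-\epsilon .
\]
\end{lemma}

\begin{proof}
Use $K=\lfloor m^{1/6}\rfloor$ phases of length $n=\lfloor m/K\rfloor$, and play $w_t=0$ in any leftover rounds. Let $\delta=\epsilon/(2\sqrt q)$ and define
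\[
\Psi_j(s)=\E\,\Phi_\delta\bigl(s+2\sqrt{j/K}\,Z\bigr),\qquad0\le j\le K .
\]
These functions are convex and $1$-Lipschitz, with second and third derivatives bounded in terms of $q$ and $\epsilon$. All asymptotic terms below depend only on $m$, $q$ and $\epsilon$.

Suppose that $j+1$ phases remain, and condition on the past. Let $s$ be $m^{-1/2}$ times the sum of the earlier drifts. Put $Q=\nabla^2\Psi_j(s)$ and $\tilde Q=Q+K^{-1/2}I$. In this phase the adversary plays the strategy of Lemma \ref{lem:quadratic}, with fresh seeds, in an eigenbasis of $\tilde Q$. It feeds that strategy the announcements
\[
u_t=\sqrt m\,\tilde Q^{-1}\bigl(a_t-\nabla\Psi_j(s)\bigr).
\]
For large $m$ these satisfy $\|u_t\|\le2\sqrt{mK}\le2m^{7/12}\le n^{3/4}$, since $n\sim m^{5/6}$. The drifts satisfy $\|w_t\|\le2\sqrt q(\ln n)^4/\sqrt n\le m^{-2/5}$.

Let $\Delta=m^{-1/2}\sum_tw_t$ and $\Gamma=m^{-1/2}\sum_t\langle a_t,w_t\rangle$, with sums over the phase. If $\kappa_i>0$ are the eigenvalues of $\tilde Q$, then
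\[
\langle\nabla\Psi_j(s),\Delta\rangle+\frac12\Delta^\top\tilde Q\Delta-\Gamma
=\frac1m\sum_i\kappa_i\Bigl[\frac12\Bigl(\sum_tw_t^i\Bigr)^2-\sum_tu_t^iw_t^i\Bigr].
\]
By Lemma \ref{lem:quadratic}, the right side has mean at least
\[
(2-o(1))\,\frac nm\,\tr\tilde Q\ge\frac2K\tr Q-o(1/K).
\]
On every path $\|\Delta\|=O((\ln n)^4/\sqrt K)$. Replacing $\tilde Q$ by $Q$ costs $O(K^{-1/2}\|\Delta\|^2)$, and the Taylor remainder of $\Psi_j$ is $O(\|\Delta\|^3)$. Both are $o(1/K)$. Hence
\[
\E\bigl[\Psi_j(s+\Delta)-\Gamma\bigr]\ge\Psi_j(s)+\frac2K\tr Q-o(1/K)=\Psi_{j+1}(s)-o(1/K).
\]
The last equality is the Taylor expansion of $\Psi_{j+1}(s)=\E\,\Psi_j(s+2Z/\sqrt K)$.

Now sum over the $K$ phases. We have $\Psi_K(0)\ge\E\,\Phi(2Z)$ and $\Psi_0\le\Phi+\epsilon/2$. The accumulated error is $o(1)$, which is at most $\epsilon/2$ for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
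We check \eqref{eq:block} with $\kappa=2$. Let $W$ be a $G$-potential, let $x\in\cX$, and put $q=|G(x)|$. If $q=1$, the adversary repeats $x$ with the only label in $G(x)$. Then $R_h\ge0$ on $G$ and $\xi_{G,x}=0$, so \eqref{eq:block} holds.

If $q\ge2$, identify $G(x)$ with $\{1,\dots,q\}$. The distribution $D_t$ fixes the instance $x$ and has label distribution $p_{w_t}$, so its quantum example is $\ket x\otimes\ket{\psi(w_t)}$. Let $\hat y_t=h_t(x)$ if this label lies in $G(x)$, and let $\hat y_t=1$ otherwise. Let $a_t$ be the orthogonal projection onto $\cE$ of $e_{\hat y_t}/\sqrt q$, where $e_y$ is a standard basis vector. This turns the learner into a learner for the drift game with $\|a_t\|\le1$.

Define $J:\cE\to\R^\cH$ by $(Jw)_h=w(h(x))/\sqrt q$ if $h(x)\in G(x)$, and $(Jw)_h=0$ otherwise. Then
\[
D_t(h)=\frac1q+(Jw_t)_h\quad(h\in G),\qquad D_t(h_t)\le\frac1q+\langle a_t,w_t\rangle .
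\]
For uniform $y$, the covariance of $e_y$ is $1/q$ times the projection onto $\cE$. So $JZ$ has the law of $\xi_{G,x}$. The function $\Phi(s)=2W(Js/2)$ is convex and $1$-Lipschitz, and $\E\,\Phi(2Z)=2\,\E\,W(\xi_{G,x})$. Since $W$ is a $G$-potential,
\[
2\,W\!\left(\frac R{2\sqrt m}\right)\ge\Phi\Bigl(\frac1{\sqrt m}\sum_tw_t\Bigr)-\frac1{\sqrt m}\sum_t\langle a_t,w_t\rangle .
\]
Lemma \ref{lem:convex} gives \eqref{eq:block}, and Lemma \ref{lem:blocks} gives the theorem.
\end{proof}

\subsection{Infinite Boolean Classes}\label{sec:infinite}

Now let $\cX$ be countable and let $\cH\subseteq\{0,1\}^\cX$. Define $c(\cH)=\sup_{\cX'}c(\cH|_{\cX'})$, where $\cX'$ ranges over the finite subsets of $\cX$ and a one-element class has constant $0$. By Theorem \ref{thm:input} and the monotonicity of $\Vin_T$, this agrees with the earlier definition on finite domains. The bounds of \cite{BPS,Alon} show that $c(\cH)=\Theta(\sqrt{\Ldim(\cH)})$, where $\Ldim$ is the Littlestone dimension.

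\begin{theorem}[Exact factor of two for boolean Littlestone classes]\label{thm:boolean}
Let $\cX$ be countable and let $\cH\subseteq\{0,1\}^\cX$ with $1\le\Ldim(\cH)<\infty$. Then the conclusion of Corollary \ref{cor:main} holds. Moreover, there is a universal constant $C$ such that for all $T\ge1$,
\[
\Vin_T(\cH)\le B_T\quad\text{and}\quad\Vdi_T(\cH)\le2B_T,\qquad\text{where }B_T=(1+CT^{-1/3})\,c(\cH)\sqrt T .
\]
\end{theorem}

The proof replaces Lemma \ref{lem:martingale} by a bound whose error term does not depend on the class. It uses a discrete Skorokhod-type embedding, in which one draw from a distribution is simulated by many rounds of random labels.

\begin{lemma}[Sampling error for boolean classes]\label{lem:embedding}
In the setting of Theorem \ref{thm:boolean}, every sum $M$ of the form \eqref{eq:M} satisfies $\E\sup_hM_h\le B_T$.
\end{lemma}

\begin{proof}
The map $h\mapsto M_h$ is continuous in the product topology, in which $\cH$ is separable. By monotone convergence it suffices to treat finite subclasses. After merging instances on which such a subclass behaves identically, we may assume that $\cX$ is finite too.

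Let $\chi(z)=\pm(2g(z)-\one)$, with the sign used in \eqref{eq:M}. Flipping the label of $z$ negates $\chi(z)$. Suppose that examples $z'_1,z'_2,\dots$ are chosen adaptively, and that each is followed by a fresh uniform sign $\varepsilon_i$. An input-model adversary that flips labels according to these signs holds every learner to accuracy $1/2$. Therefore $\E\max_h\sum_{i\le u}\varepsilon_i\chi_h(z'_i)\le2\Vin_u$ for every integer $u\ge1$. The maximum is a submartingale, so stopping early preserves this bound. Splitting time into intervals of length $u$, we obtain for every integrable stopping time $\tau$ that
\begin{equation}\label{eq:stopped}
\E\max_h\sum_{i\le\tau}\varepsilon_i\chi_h(z'_i)\le2\Vin_u\sum_{j\ge0}\Prob[\tau>ju].
\end{equation}

Let $D_t$ be the conditional law of $z_t$ given $\cF_{t-1}$, and fix a large integer $b$. We generate $(D_1,z_1,\dots,D_T,z_T)$ with its correct law as follows. In stage $t$, draw $D_t$ from its conditional law given the earlier pairs. Draw a candidate $z\sim D_t$, and use it as $z'_i$ repeatedly until the sum of its signs reaches $-1$ or $b$. If the sum reaches $b$, set $z_t=z$ and end the stage. Otherwise draw a new candidate and repeat.

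Each candidate is accepted with probability $1/(b+1)$, independently of its value. So $z_t\sim D_t$, and on average $b$ candidates are rejected. Given the whole sequence $(D_s,z_s)_{s\le T}$, the expected contribution of stage $t$ to $\sum_i\varepsilon_i\chi(z'_i)$ is $b\,\chi(z_t)-b\,\E_{z\sim D_t}\chi(z)$. These contributions add up to $2bM$. Let $\tau$ be the total number of signs used. By Jensen's inequality, $2b\,\E\max_hM_h$ is at most the left side of \eqref{eq:stopped}.

The stage lengths are independent and identically distributed. A candidate uses $b$ signs on average, so a stage has mean length $b(b+1)$. A stage ends when the sum of its signs first exceeds its running minimum by $b$. In particular, it has ended after any $b^2$ consecutive signs whose sum is at least $b$. Such a run has probability bounded below by a universal constant, so a stage length has variance $O(b^4)$.

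Take $u=\lceil b(b+1)(T+T^{2/3})\rceil$. Chebyshev's inequality gives $\Prob[\tau>ju]=O(T^{-1/3}j^{-2})$ for $j\ge1$. Hence, with a universal implied constant,
\[
\E\max_hM_h\le\bigl(1+O(T^{-1/3})\bigr)\,\Vin_u/b .
\]
Let $b\to\infty$ with $T$ fixed. By Theorem \ref{thm:input}, the limit of $\Vin_u/b$ is at most $c(\cH)\sqrt{T+T^{2/3}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boolean}]
The adversary may confine itself to any finite $\cX'\subseteq\cX$. The asymptotic lower bounds therefore follow from Theorems \ref{thm:input} and \ref{thm:lower}.

The first inequality in \eqref{eq:bayes} and Lemma \ref{lem:embedding} give $\Vin_T(\cH|_{\cX'})\le B_T$ for every finite $\cX'$. As in the proof of Theorem \ref{thm:dist}, there is then a prediction rule satisfying $\sum_t(g_h(z_t)-P_t(z_t))\le B_T$ for all $h$ and all sequences over $\cX'$. Such a rule is specified by its probability $\pi_t(z_1,\dots,z_{t-1},x)\in[0,1]$ of predicting $1$. These rules form a compact product space, and each constraint is closed. So a single rule satisfies the constraints for all sequences over $\cX$.

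The learner implements this rule by setting $h_t(x)=1$ when $\pi_t(z_1,\dots,z_{t-1},x)$ exceeds a fresh uniform number in $[0,1]$. Its expected regret in the input model is at most $B_T$. In the distribution model, \eqref{eq:decomp} with $\bar P_t=P_t$ and Lemma \ref{lem:embedding} bound its expected regret by $2B_T$. The quantum upper bound follows from \eqref{eq:order}.
\end{proof}

\subsection{Takeaways}\label{sec:takeaways}

\paragraph{The best constant in the $O(\sqrt{dT})$ bound doubles.}
Let $c_d$ be the supremum of $c(\cH)$ over boolean classes of Littlestone dimension at most $d$. The upper bounds in Theorem \ref{thm:boolean} are uniform over classes. So even if the class may depend on $T$, the worst-case regret at a fixed dimension $d\ge1$ is asymptotic to $c_d\sqrt T$ in the standard model and to $2c_d\sqrt T$ in the other two. For boolean classes, the standard regret and the sampling error in the decomposition of \cite{MT} each account for half of the true value.

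\paragraph{Quantum processing does not change the leading term.}
Our upper bound measures every example at once and even shows the outcomes to the adversary. Our lower bound allows private, delayed and joint measurements. The two bounds have the same leading term.

\paragraph{Adaptivity is necessary for the gap.}
If $D_1,\dots,D_T$ are fixed in advance, then so is the best hypothesis, and its sampling error has mean zero. The rule $P_t$ from the proof of Theorem \ref{thm:dist} then has expected regret at most $\Vin_T$.

\paragraph{Forbidding point masses need not help.}
The last question in \cite{MT} asks what happens when $D_t$ is kept away from point masses. Consider the two constant boolean functions on any finite $\cX$, and let $D_t$ be the product of the uniform distribution on $\cX$ with $p_{w_t}$. The quantum example is a fixed state tensored with $\ket{\psi(w_t)}$. Let $a_t$ be the average over $x$ of the vectors used in the proof of Theorem \ref{thm:lower}. Lemma \ref{lem:convex}, with $m=T$ and $\Phi(s)=\max_ys(y)/\sqrt2$, gives expected regret at least $(1-o(1))\sqrt{2T/\pi}$. For this class the full factor of two therefore persists when every $D_t$ must be within a factor $1\pm O(T^{-2/5})$ of the uniform distribution on $\cX\times\{0,1\}$.

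\section{Conclusion}\label{sec:conclusion}

We determined how far the agnostic online bounds of \cite{MT} can be improved for a fixed class. The point-mass lower bound gives half of the true leading term, and measuring each example attains that term. The factor of two holds for every nontrivial class with finite domain and label set, and for every nontrivial boolean Littlestone class on a countable domain. Our arguments leave the following questions open.
\begin{itemize}
\item What is the leading constant when the learner receives several copies of each quantum example? Is its ratio to $c(\cH)$ still independent of the class?
\item Lemma \ref{lem:vantrees} uses the fact that the learner receives states. Does the factor of two survive if the learner may instead apply a unitary that prepares the example, once per round?
\item How large must $T$ be, in terms of the Littlestone dimension, before the ratio is close to two?
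\end{itemize}

\end{document}
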